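# A Short Convergence Proof for Online Non-Negative Convolutive Pattern Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Online convolutive non-negative sparse coding (CNSC) learns patterns from a stream of signal pieces. Its convergence theorem, due to Wang, Vipperla, Evans and Zheng, states that the empirical, objective and expected costs almost surely have a common limit and that the patterns approach stationarity. Existing proofs of such theorems rest on quasi-martingale theory and Donsker's theorem. This report gives a short proof which uses neither. We show that the expected cost of the current patterns is at most the average of its earlier values, up to a small error. That average is therefore almost decreasing and converges. Since the patterns move slowly, the costs converge with it. One argument covers both active and inertial learning.

**Index Terms**

Convolutive NMF, sparse coding, online dictionary learning, almost sure convergence, Cesàro averages

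## I. Introduction

Online pattern learning replaces a large training set by a few accumulated statistics. The coefficients of each piece are computed once and never revised, so the cost which the algorithm decreases is only an upper bound on the cost of interest. A convergence proof must show that this bound settles to a limit and becomes tight.

Mairal *et al.* [2] established this for online dictionary learning (ODL). They bound the expected positive variations of the empirical cost through Donsker's theorem and apply the quasi-martingale convergence theorem. They then extract a convergent weighted series of cost gaps, and use a lemma on such series to show that the gaps vanish. This approach has been extended to general upper bounds [3], [4], outliers [5], inexact minimization [6] and Markovian data [7]. Wang *et al.* [1] use it for active and inertial online CNSC. Their main theorem consists of Propositions 36 and 37 of [1] and the consequences stated directly after them.

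We prove that theorem by following a different quantity, namely the running average

$$s_u=\frac1u\sum_{t=0}^{u-1}f(W_t) \tag{1}$$

of the expected costs of the learned patterns. All three costs at step $u$ lie between $f(W_u)$ and $s_u$, up to $O(u^{-1/3})$. This makes $s_u$ almost decreasing, so the convergence of a monotone real sequence takes the place of quasi-martingale theory. No series of gaps is needed, and probability enters through a single tail bound.

The ingredients are classical. The telescoping step is the "be the leader" inequality [8], and the comparison of online losses with $s_u$ is the online-to-batch argument of [9]. The passage from averages to terms is the elementary Tauberian argument for slowly oscillating sequences [10]. The stability estimate and the final deduction of stationarity follow [2]–[4]. The contribution of this report is the route through the almost monotone average (1). Every step is proved below, apart from the textbook facts in the Appendix.

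Section II recalls the algorithm and Section III gives the proof. Section IV, which the proof does not use, illustrates the assumptions and the conclusion. Section V concludes.

## II. Online convolutive pattern learning

### A. Problem formulation

A piece $X$ is a non-negative matrix with $M$ rows and $|X|$ frames. The patterns $W=(W(0),\dots,W(P-1))$ consist of $M\times R$ matrices, and we regard $W$ as a vector in $\mathbb R^d$ with $d=MRP$. For non-negative coefficients $H$ and $\lambda\ge0$, put

$$\ell_X(W,H)=\frac1{|X|}\Big(\Big\|X-\sum_{p=0}^{P-1}W(p)\overset{p\rightarrow}{H}\Big\|^2+\lambda\|H\|_1\Big),\qquad \ell_X(W)=\min_H\ell_X(W,H).$$

Here the arrow shifts $H$ to the right by $p$ columns, and $\|\cdot\|$ is the Euclidean norm. Nothing changes if the penalty is $\lambda\|H\|^2$.

As in [1, proof of Lemma 32], patterns and coefficients are bounded: the admissible patterns form a compact set $\mathcal W$, and the entries of $H$ range over a fixed compact interval. For $\lambda>0$ the latter is no restriction, since comparison with $H=0$ gives $\lambda\|H\|_1\le\|X\|^2$ for every optimal $H$.

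Let $H_t$ and $W_t$ be the coefficients and patterns obtained from piece $X_t$. The *empirical*, *objective* and *expected* costs are, respectively,

$$\hat f_u(W)=\frac1u\sum_{t=1}^u\ell_{X_t}(W,H_t),\qquad f_u(W)=\frac1u\sum_{t=1}^u\ell_{X_t}(W),\qquad f(W)=\mathbb E_X[\ell_X(W)].$$

Clearly $f_u\le\hat f_u$.

### B. Online CNSC

The empirical cost is a quadratic $g(W)=W^TAW-2b^TW+c$, which we identify with its statistics $(A,b,c)$. Write $T_gW$ for the result of one pattern update. In [1] this is the multiplicative rule $W_i\leftarrow W_ib_i/(AW)_i$ with normalization, modified if necessary to enforce convergence. We use only the properties of $T$ listed in assumption (B) below.

The theorem concerns *perfect* learning, in which the iterations for each piece are run to convergence. There are two schemes.

- In *active learning*, patterns and coefficients are iterated together to a local minimum. Thus $W_u$ is a local minimum of $\hat f_u$ on $\mathcal W$ and, by convexity in $H$, the coefficients $H_u$ are optimal for $W_u$.
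- In *inertial learning*, $H_u$ is optimal for $W_{u-1}$, and the patterns are updated only once: $W_u=T_{\hat f_u}W_{u-1}$.

The treatment of the first few pieces does not matter.

## III. Convergence analysis

### A. Assumptions

Assumptions (A)–(D) are stated informally in [1]. We use them in the following precise form.

(A) **Data.** The pieces are identically distributed with compact support, and in particular have bounded length. Each is independent of everything read or computed before it.

(B) **The update is well defined and converges to local minima.** For active learning, this is already expressed in the description above. For inertial learning, it means that $T_gW$ is continuous in $(g,W)$, that $g(T_gW)\le g(W)$, and that $T_g^kW$ tends to a local minimum of $g$ on $\mathcal W$ as $k\to\infty$. These properties are needed only on some compact set $\mathcal K$ of pairs which contains $(\hat f_u,W_{u-1})$ for large $u$ and is preserved by $(g,W)\mapsto(g,T_gW)$.

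(C) **Uniform convexity.** There is $\mu>0$ such that, if $g$ is $\hat f_u$ with $u$ large or occurs in $\mathcal K$, and $W^*$ is a local minimum of $g$ on $\mathcal W$, then

$$g(W)\ge g(W^*)+\mu\|W-W^*\|^2\qquad(W\in\mathcal W). \tag{2}$$

For convex $\mathcal W$, this is Taylor's formula with the Hessian bounded below by $2\mu I$. For a non-convex constraint such as unit norm, the Hessian bound alone does not give (2). The growth condition is, however, the form in which [1, proof of Lemma 34] uses (C), and we read the assumption in the same way.

(D) **Unique coefficients.** For almost every $X$, the optimal $H$ is unique. This is needed only at limit points of $(W_u)$, and only for stationarity.

By (C), for large $u$ the function $\hat f_u$ has exactly one local minimum $W_u^*$ on $\mathcal W$, and it is global. In active learning $W_u=W_u^*$. Both schemes therefore satisfy, for large $u$,

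$$\hat f_u(W_u)\le\hat f_u(W_{u-1}). \tag{3}$$

Fix a closed ball $\mathcal B\subset\mathbb R^d$ containing $\mathcal W$ in its interior. The quadratics $\ell_X(\cdot,H)$ have uniformly bounded statistics. Hence there is a constant $L$ such that they are all $L$-Lipschitz on $\mathcal B$, with values in $[0,L]$. The same then holds for $\ell_X$, $\hat f_u$, $f_u$ and $f$. Other constants below may depend on the sample path.

### B. Convergence of the costs

The first lemma controls the sampling errors, and the second shows that the patterns move slowly.

**Lemma 3.1:** Under assumption (A), almost surely,

$$\sup_{\mathcal B}|f_u-f|=O(u^{-1/3})\qquad\text{and}\qquad\frac1u\sum_{t=1}^u\ell_{X_t}(W_{t-1})=s_u+O(u^{-1/3}).$$

*Proof:* Suppose that each $V_t\in\mathcal B$ is determined before $X_t$ is read. The variables $\ell_{X_t}(V_t)-f(V_t)$ then have conditional mean zero and are bounded by $L$. By Theorem A1, their average over $t\le u$ exceeds $u^{-1/3}$ in absolute value with probability at most $2\exp(-u^{1/3}/(2L^2))$.

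Apply this to $V_t=W_{t-1}$, and to the constant sequences given by a $1/u$-net of $\mathcal B$ with $O(u^d)$ points. The total failure probability is summable in $u$, so almost surely there are only finitely many failures. Passing from the net to $\mathcal B$ adds at most $2L/u$. ■

**Lemma 3.2:** Under assumptions (A)–(C), $\|W_{u+1}^*-W_u^*\|\le L/(\mu u)$ for large $u$, and $W_u-W_u^*\to0$.

*Proof:* Put $q=\ell_{X_{u+1}}(\cdot,H_{u+1})$. Since $W_{u+1}^*$ minimizes $u\hat f_u+q$, inequality (2) gives

$$\mu u\|W_{u+1}^*-W_u^*\|^2\le u\hat f_u(W_{u+1}^*)-u\hat f_u(W_u^*)\le q(W_u^*)-q(W_{u+1}^*)\le L\|W_{u+1}^*-W_u^*\|.$$

This is the first claim.

The second claim needs proof only for inertial learning. Let $e(g,W)=g(W)-\min_{\mathcal W}g$. By (B) and (C), the continuous functions $e(g,T_g^kW)$ decrease to zero on $\mathcal K$. Given $\varepsilon>0$, Theorem A2 provides one $k$ with $e(g,T_g^kW)\le\varepsilon$ throughout $\mathcal K$. The statistics of $\hat f_{u+1},\dots,\hat f_{u+k}$ differ by $O(1/u)$. Uniform continuity of $T$ on $\mathcal K$, applied $k$ times, therefore gives

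$$W_{u+k}-T_{\hat f_{u+1}}^kW_u\to0 .$$

Hence $\limsup_u e(\hat f_u,W_u)\le\varepsilon$. As $\varepsilon$ is arbitrary, (2) gives $W_u-W_u^*\to0$. ■

We now prove the main result.

**Proposition 3.3:** Under assumptions (A)–(C), for both active and inertial perfect learning, the sequences $\hat f_u(W_u)$, $f_u(W_u)$ and $f(W_u)$ almost surely converge to the same limit.

*Proof:* Fix a sample path on which Lemma 3.1 holds.

*Step 1: the costs are bounded by the average.* The function $\ell_{X_t}(\cdot,H_t)-\ell_{X_t}(\cdot)$ is $2L$-Lipschitz. In inertial learning it vanishes at $W_{t-1}$. In active learning it vanishes at $W_t$, which is within $O(1/t)$ of $W_{t-1}$ by Lemma 3.2. In either case, (3) gives

$$t\hat f_t(W_t)\le t\hat f_t(W_{t-1})=(t-1)\hat f_{t-1}(W_{t-1})+\ell_{X_t}(W_{t-1})+O(1/t).$$

Summing over $t$ and dividing by $u$,

$$\hat f_u(W_u)\le\frac1u\sum_{t=1}^u\ell_{X_t}(W_{t-1})+O\Big(\frac{\log u}{u}\Big).$$

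By Lemma 3.1, there is a constant $C$ such that

$$f(W_u)-Cu^{-1/3}\;\le\;f_u(W_u)\;\le\;\hat f_u(W_u)\;\le\;s_u+Cu^{-1/3}. \tag{4}$$

*Step 2: the average converges.* The two ends of (4) give

$$s_{u+1}-s_u=\frac{f(W_u)-s_u}{u+1}\le2Cu^{-4/3}.$$

The non-negative sequence $s_u+2C\sum_{t\ge u}t^{-4/3}$ is thus non-increasing, so $s_u$ has a limit $s$.

*Step 3: the costs converge.* Fix $\varepsilon>0$ and let $k=\lceil\varepsilon u\rceil$. Since $u/k\le1/\varepsilon$,

$$\frac1k\sum_{t=u}^{u+k-1}f(W_t)=s_{u+k}+\frac uk(s_{u+k}-s_u)\longrightarrow s.$$

By Lemma 3.2, $\|W_t-W_u\|\le L\varepsilon/\mu+o(1)$ uniformly over this range of $t$. Hence $\limsup_u|f(W_u)-s|\le L^2\varepsilon/\mu$. As $\varepsilon$ is arbitrary, $f(W_u)\to s$. Both ends of (4) now tend to $s$. ■

### C. Convergence to stationary points

A point $W\in\mathcal W$ is *stationary* if $f$ is differentiable at $W$ and $\langle\nabla f(W),V\rangle\ge0$ for every $V$ in the tangent cone of $\mathcal W$ at $W$. For convex $\mathcal W$, this says that $\langle\nabla f(W),W'-W\rangle\ge0$ for all $W'\in\mathcal W$. For convergence of the patterns, [1] refers to ODL, where it means that the distance to the stationary set tends to zero.

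**Proposition 3.4:** Under assumptions (A)–(D), for both active and inertial perfect learning, almost surely every limit point of $(W_u)$ is stationary. Consequently, the distance from $W_u$ to the stationary set tends to zero.

*Proof:* Let $W_u\to\bar W$ along a subsequence. The statistics are bounded, so we may assume that $\hat f_u$ tends to a quadratic $g$ along the same subsequence. Then:

- $\bar W$ minimizes $g$ on $\mathcal W$, by Lemma 3.2;
- $g\ge f$ on $\mathcal B$, by $\hat f_u\ge f_u$ and Lemma 3.1;
- $g(\bar W)=f(\bar W)$, by Proposition 3.3.

Thus $g-f$ is minimal at the interior point $\bar W$ of $\mathcal B$. If $f$ is differentiable there, then $\nabla f(\bar W)=\nabla g(\bar W)$, and the first-order condition for $g$ shows that $\bar W$ is stationary.

Differentiability follows by Danskin's argument [11]. Fix a piece $X$ whose optimal coefficients $\bar H$ at $\bar W$ are unique, and let $H(W)$ be optimal at $W$. Compactness and uniqueness give $H(W)\to\bar H$ as $W\to\bar W$. The difference $\ell_X(W)-\ell_X(\bar W)$ lies between the values of $\ell_X(W,H)-\ell_X(\bar W,H)$ at $H=H(W)$ and at $H=\bar H$. Both values equal

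$$\langle\nabla_W\ell_X(\bar W,\bar H),\,W-\bar W\rangle+o(\|W-\bar W\|).$$

So $\ell_X$ is differentiable at $\bar W$ for almost every $X$. Its difference quotients are bounded by $L$, and bounded convergence gives the differentiability of $f$.

The statement about distance follows from the compactness of $\mathcal W$. ■

Lemma 3.2 also gives $W_{u+1}-W_u\to0$. If the stationary set is finite, the whole sequence therefore converges to one of its points.

## IV. Examples

### A. An update satisfying (B)

Like [1], we assume (B) and do not claim it for the unmodified multiplicative rule. It can be enforced by placing a small floor $\epsilon>0$ under the entries, as in [13]. Let

$$\mathcal W=\{W:\ W_i\ge\epsilon\text{ for all }i,\ \|W(p)\|\le1\text{ for all }p\}.$$

The matrix $A$ is symmetric with non-negative entries; suppose that $A\succeq\mu I$. Define $T_gW$ as the minimizer on $\mathcal W$ of the auxiliary function of Lee and Seung [12],

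$$G(Z)=g(W)+\langle\nabla g(W),Z-W\rangle+\sum_i\frac{(AW)_i}{W_i}(Z_i-W_i)^2 .$$

Without constraints, this minimizer is the multiplicative rule. The weights $(AW)_i/W_i$ are continuous and at least $\mu$, so $T$ is continuous.

The inequality $2y_iy_j\le y_i^2+y_j^2$, with $y_i=(Z_i-W_i)/W_i$, gives $G\ge g$. Since $G$ and $g$ agree to first order at $W$, the update strictly decreases $g$ unless $W$ is already the minimizer. Every limit point $V$ of the iteration satisfies $g(T_gV)=g(V)$, and is therefore the minimizer.

### B. The limit need not be a local minimum

The abstract of [1] speaks of a local minimum, whereas its convergence analysis concludes with a stationary point. Only the latter holds in general.

Take $M=2$, $R=P=1$, $\lambda=0$ and patterns of unit norm. Let each piece be $e_1$ or $2e_2$ with equal probability. Suppose that the first piece is $e_1$ and is fitted exactly, so that $W_1=e_1$. Inertial learning then assigns coefficient $1$ to $e_1$ and coefficient $0$ to $2e_2$. Thus $\hat f_u(W)=a_u\|W-e_1\|^2+\text{const}$ with $a_u\to1/2$, and $W_u=e_1$ for all $u$. However,

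$$f(\cos\phi,\sin\phi)=\tfrac12\sin^2\phi+2\cos^2\phi$$

has its maximum at $e_1$.

### C. Descent alone is not enough

The inertial argument in [1] draws only the descent property (3) from the pattern update. It also relies on Lemma 31(2) of that paper, whose proof uses descent of $f_u$, which the algorithm does not guarantee. Our Lemma 3.2 avoids this step by using the convergence in (B). Some property beyond (3) is necessary, as the following example shows.

Take $M=2$, $R=P=1$, $\lambda=0$, $\mathcal W=[\frac18,1]\times[0,1]$ and $X_t=e_1$ for all $t$. Then (A), (C) and (D) hold, and the level curves of $\hat f_u$ are circles centered on the first axis.

Let the patterns rest for a long time at a point $V$ near $(\frac14,\frac14)$, so that the center is near $(\frac12,0)$. At step $u$, move along the level circle to its intersection with the axis near $(\frac{2+\sqrt2}4,0)$. At step $u+1$, return along the new level circle to within $O(1/u)$ of $V$. Every step satisfies (3). If these excursions are repeated sparsely enough, the resting points stay near $(\frac14,\frac14)$, and $f_u(W_u)$ oscillates forever between $0$ and values near $\frac12$.

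## V. Conclusion

The convergence of perfect online CNSC follows from the single chain of inequalities (4). Its two ends force the running average of the expected costs to converge, and the slow motion of the patterns then brings the two ends together. Taking $P=1$ and letting $T_g$ be exact minimization gives the same short proof for ODL. The separate statements of [1] about imperfect learning involve further hypotheses and are not treated here.

## Appendix

Two standard results are used above.

**Theorem A1 [Hoeffding–Azuma inequality, see [14], [15]]:** Let $(Y_t)$ be adapted to a filtration $(\mathcal F_t)$, with $|Y_t|\le L$ and $\mathbb E[Y_t\mid\mathcal F_{t-1}]=0$. Then, for every $\varepsilon>0$,

$$\mathbb P\Big(\Big|\frac1u\sum_{t=1}^uY_t\Big|>\varepsilon\Big)\le2\exp\Big(-\frac{u\varepsilon^2}{2L^2}\Big).$$

**Theorem A2 [Dini's theorem, see [16, Theorem 7.13]]:** If continuous functions on a compact set decrease pointwise to zero, then they converge to zero uniformly.
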